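# Submodular Rounding Reduces to Linear Rounding, with Applications to Fair Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness in submodular optimization is usually imposed through quotas on groups. Once groups overlap, the quotas become general linear constraints, and each family of constraints has needed its own rounding scheme. We give two black-box reductions from submodular rounding to linear rounding.

First, suppose a packing LP has integrality gap at most $\alpha$ whenever each capacity is multiplied by an arbitrary positive integer. We prove that its multilinear relaxation has gap at most $10\alpha^2$, and that it has a $1/(6\alpha^2)$-balanced contention resolution scheme. The quadratic dependence is optimal. In particular, submodular maximization has a constant-factor approximation under every totally unimodular packing system.

Second, for two-sided constraints, any fractional point can be rounded so that every nonnegative submodular function keeps a $1-\varepsilon$ fraction of its multilinear value in expectation, with error $O(1/\varepsilon^2)$ times the hereditary discrepancy. This yields a $(\lceil(1+\varepsilon)\ln\frac1\eta\rceil,1-\eta)$-bicriteria algorithm for Fair Submodular Cover with arbitrary overlapping groups, up to an additive fairness error.

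## 1 Introduction

Algorithms that choose a committee, a summary or a training set are often required to represent several populations. The quality of the choice is commonly modeled by a *submodular* function $f:2^U\to\mathbb R_{\ge0}$, meaning that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq U$. Representation is modeled by quotas on groups $U_1,\dots,U_N\subseteq U$.

**Fair submodular maximization (FSM) and cover (FSC).** Let $f$ be monotone. FSM asks for a set $S$ of size $k$ that maximizes $f$ subject to $l_c\le|S\cap U_c|\le u_c$ for all $c$. FSC, introduced by Chen, Xing, Zhou and Crawford (2024), asks for a smallest set $S$ with
$$f(S)\ge\tau,\qquad p_c|S|\le|S\cap U_c|\le q_c|S|\quad\text{for all }c.$$
A $(\beta,\gamma)$-bicriteria algorithm for FSC returns a solution of size at most $\beta|OPT|$ and value at least $\gamma\tau$.

Chen et al. showed that for disjoint groups, FSC has essentially the same guarantee as submodular cover without fairness. Their argument relies on the fact that disjoint quotas define a matroid, over which fractional solutions can be rounded without loss. With two sensitive attributes the matroid is gone, and with many attributes the quotas can form any $0/1$ matrix.

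Rounding under general linear constraints is well studied for linear objectives. For submodular objectives it has been developed one family of constraints at a time. This raises a question that extends beyond fairness: *if a constraint system can be rounded well for linear objectives, can it be rounded well for submodular ones?*

**Our contributions.** We answer this question for both one-sided and two-sided constraints.

- **(i)** For packing constraints, linear gap $\alpha$ over all multiples of the capacities implies submodular gap at most $10\alpha^2$, with no constraint violated (Theorem 1). We construct systems with submodular gap at least $\alpha^2/7$ (Theorem 2), so the worst case is $\Theta(\alpha^2)$. For every totally unimodular packing system we obtain a constant-factor approximation and a $1/4$-balanced contention resolution scheme (Corollary 5).
- **(ii)** For two-sided constraints, any procedure that colors subsets with discrepancy $D$, in any seminorm, gives a rounding with error $O(D/\varepsilon^2)$ that loses an $\varepsilon$ fraction of the value (Theorem 3). The rounded set can be coupled to nearly agree with an independent sample. A factor $\Omega(1/\varepsilon)$ in the error is necessary (Theorem 4).
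- **(iii)** We extend the size and value guarantees of Chen et al. to arbitrary overlapping groups, with an additive fairness error proportional to the discrepancy of the groups (Theorem 7).

### 1.1 Related Work

Chen, Chen and Crawford (2026) study further partition constraints for submodular cover, and Feldman and Kuhnle (2025) study bicriteria maximization in general. For overlapping groups, Celis, Huang and Vishnoi (2018) obtain ratio $1-1/e-o(1)$ with a multiplicative violation of the quotas. Exact two-sided quotas are already difficult for two attributes, since they encode bipartite perfect matching. There the multilinear relaxation has gap $\Omega(\sqrt n)$ (El Halabi et al., 2024), and a constant ratio is impossible under complexity assumptions (Chekuri et al., 2026). The latter paper and Mahabadi, Sarkar and Tarnawski (2026) give bicriteria algorithms.

The closest work to (i) is the contention resolution framework of Chekuri, Vondrák and Zenklusen (2014), who construct schemes for matroids, knapsacks, sparse systems and flows in trees. Ene, Har-Peled and Raichel (2011) treat geometric packing. The ratios known for general packing matrices degrade with the number of rows (Azar and Gamzu, 2012) or with the column sparsity (Bansal et al., 2012). We are not aware of an earlier bound in terms of the linear gap alone, or of a constant ratio for all totally unimodular packing systems. Chekuri, Mydlarz and Shepherd (2007) use a similar hypothesis, a gap bound over all capacities, to pass from unit demands to general demands.

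The bit-by-bit outer loop in (ii) is that of Lovász, Spencer and Vesztergombi (1986). Bansal (2019) adds concentration for linear functions to iterated rounding, but not as a black box. Dwivedi et al. (2019) lower geometric discrepancy by discarding a small part of a random sample. Non-additive discrepancy (see Avila, Rohwedder and Wennmann, 2026) is a different problem, in which the rows themselves are nonlinear.

Our proof of Theorem 1 borrows the ghost sample of Vapnik and Chervonenkis (1971). It also uses a triangular polynomial basis, as in algebraic proofs of the Sauer–Shelah lemma (Smolensky, 1997). The resulting Lemma 8 is a bijective relative of McDiarmid's (1980) comparison between random orientations and percolation.

### 1.2 Preliminaries

Let $U=[n]$ with $n\ge2$. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$ and $w(S)=\sum_{i\in S}w_i$. The notation $R\sim x$ means that $R$ contains each $i$ independently with probability $x_i$.

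The *multilinear extension* of $f$ is $F(x)=\mathbb E_{R\sim x}f(R)$. For submodular $f$ its second partial derivatives are nonpositive, so $F$ is concave along nonnegative directions.

A *packing system* is a pair $A\in\mathbb R_{\ge0}^{N\times n}$, $b\in\mathbb R_{>0}^N$. Let $P(b)=\{x\in[0,1]^n:Ax\le b\}$, and call $S$ *$b$-feasible* if $\mathbf 1_S\in P(b)$. A *multiple* of $b$ is a vector $(t_1b_1,\dots,t_Nb_N)$ with positive integers $t_c$.

**Definition 1.** The *linear gap* $\alpha(A,b)$ is the least $\alpha\ge1$ with the following property. For every multiple $b'$ of $b$, every $x\in P(b')$ and every $w\ge0$, some $b'$-feasible $S$ has $w(S)\ge w\cdot x/\alpha$. The *submodular gap* $\alpha_{\rm sub}(A,b)$ is defined in the same way, requiring $f(S)\ge F(x)/\alpha_{\rm sub}$ for nonnegative submodular $f$.

**Definition 2** (Chekuri et al., 2014). A *$\gamma$-balanced contention resolution scheme* for $P(b)$ maps $x\in P(b)$ and $R\subseteq U$ to a random feasible set $\pi(R)\subseteq R$, such that $\Pr_{R\sim x}[i\in\pi(R)]\ge\gamma x_i$ for all $i$. It is *monotone* if $\Pr[i\in\pi(R)]$ is nonincreasing over the sets $R\ni i$. The same definition applies to other down-closed constraints.

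**Definition 3.** A *coloring* of $J\subseteq U$ is a vector that is $\pm1$ on $J$ and zero elsewhere. A *$D$-coloring procedure* for a seminorm $\|\cdot\|$ returns, for any $J$, a coloring of $J$ of seminorm at most $D$. For $\|v\|=\|Av\|_\infty$, the least possible $D$ is the *hereditary discrepancy* of $A$.

We use three known results.

- **Greedy** (Nemhauser, Wolsey and Fisher, 1978). For monotone submodular $f$, $k$ greedy steps achieve a $1-1/e$ fraction of the best value of a $k$-set.
- **Continuous greedy** (Călinescu et al., 2011). For monotone submodular $f$ and an explicit nonempty polytope $Q\subseteq[0,1]^n$, one can find in polynomial time an $x\in Q$ with $\mathbb EF(x)\ge(1-1/e-\varepsilon)f(O)$ whenever $\mathbf 1_O\in Q$. The output is an average of points of $Q$, so $Q$ need not be down-closed.
- **Total unimodularity** (Hoffman and Kruskal, 1956). If $A$ is totally unimodular and $l,u$ are integral, then $\{x\in[0,1]^n:l\le Ax\le u\}$ has integral vertices.

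## 2 Conversion Algorithms

This section presents two algorithms that convert linear rounding into submodular rounding, each followed by a lower bound. The proofs are in Appendix A.

### 2.1 Packing Constraints

Let $\mathrm{LP}(w)=\max\{w\cdot y:y\in P(b)\}$. Suppose that a procedure `lin` returns, for each $w\ge0$, a $b$-feasible set of weight at least $\mathrm{LP}(w)/\rho$, where $\rho\ge1$. Our first algorithm linearizes $f$ on a random sample and calls `lin` once.

> **Algorithm 1:** `convert-packing`
> **Input:** $x\in P(b)$, a value oracle for $f$, and `lin`.
> 1. Sample $R\sim x/2$.
> 2. Set $w_i=\max\{0,f(i\mid R\cap[i-1])\}$ for $i\in R$, and $w_i=0$ otherwise.
> 3. Return the elements of `lin`$(w)$ that have positive weight.

The sample may violate some rows by an unbounded factor, and the number of rows is unrestricted, so a union bound is of no use. The analysis instead finds a heavy subset of $R$ whose load on every row is at most the load of an independent sample $R'$ plus twice the capacity. Averaging over $R'$ and scaling gives a fractional solution supported on $R$.

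**Theorem 1.** *Let $(A,b)$ be a packing system with finite $\alpha=\alpha(A,b)$. For every nonnegative submodular $f$, `convert-packing` returns a $b$-feasible set $S$ with*
$$\mathbb Ef(S)\ge\frac{F(x)}{10\alpha\rho}.$$
*Consequently $\alpha\le\alpha_{\rm sub}(A,b)\le10\alpha^2$. Moreover, $P(b)$ has a $1/(6\alpha^2)$-balanced contention resolution scheme.*

The multiples of $b$ appear only in the analysis. The algorithm can also enforce a second constraint that has a monotone $\gamma$-balanced scheme, such as a matroid, at the cost of a factor $\gamma$ (Remark 11).

The proof pays $\alpha$ twice: once to find the fractional solution on $R$ and once to round it. The next theorem shows that no rounding method avoids the square.

**Theorem 2.** *For every integer $s\ge5$ there are a packing system with $\alpha(A,b)\le s$, a coverage function $f$ and a point $x\in P(b)$ such that $F(x)\ge\frac{s^2}{7}f(S)$ for every $b$-feasible $S$.*

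Definition 1 must allow different multipliers on different rows. If only the vectors $tb$ with $t\in\mathbb N$ are allowed, the linear gap can be $1$ while the submodular gap is unbounded (Remark 12).

### 2.2 Two-Sided Constraints

Now let `color` be a $D$-coloring procedure. Its output may be deterministic and badly correlated with $f$. We add randomness by calling it on random subsets.

> **Subroutine** `mix`$(J,K)$
> 1. Assign each element of $J$ independently and uniformly to one of $J_1,\dots,J_K$.
> 2. Return $\sum_{k=1}^K\xi_k\cdot$`color`$(J_k)$, where the $\xi_k$ are independent uniform signs.

> **Algorithm 2:** `convert-coloring`
> **Input:** $x\in[0,1]^n$, $\varepsilon\in(0,1)$, and `color`.
> 1. Let $L=\lceil\log_2n\rceil$. Obtain $z$ by rounding each $x_i$, independently and without bias, to an adjacent multiple of $2^{-L}$.
> 2. For $j=L,\dots,1$:
>    - Let $J=\{i:2^jz_i\text{ is odd}\}$.
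>    - Let $K_j$ be the least power of two that is at least $16\cdot2^{2j/3}/\varepsilon^2$.
>    - Set $z\leftarrow z+2^{-j}\cdot$`mix`$(J,K_j)$.
> 3. Return $S=\{i:z_i=1\}$.

The algorithm never queries $f$. It calls `color` on $O(n\log n)$ nonempty sets.

**Theorem 3.** *For every seminorm, the output of `convert-coloring` has the following properties.*

1. *$\Pr[i\in S]=x_i$ for all $i$, and $\|\mathbf 1_S-x\|\le125D/\varepsilon^2$ always.*
2. *$\mathbb Ef(S)\ge(1-\varepsilon)F(x)$ for every nonnegative submodular $f$.*
3. *$S$ can be coupled with $R\sim x$ so that $\Pr[i\in S\triangle R]\le2\varepsilon\min\{x_i,1-x_i\}$ for all $i$.*

Linear dependence on the hereditary discrepancy is necessary, because an unbiased rounding of $x=\frac12\mathbf 1_J$ yields the coloring $2(\mathbf 1_S-x)$ of $J$. Polynomial dependence on $1/\varepsilon$ is also necessary.

**Theorem 4.** *For every integer $C\ge1$ there are a $0/1$ matrix $A$ of hereditary discrepancy $1$ and a monotone submodular $f$ with the following property. For $x=\frac12\mathbf 1$, every $S$ with $\|A(\mathbf 1_S-x)\|_\infty\le C$ has $f(S)\le(1-\frac1{32C})F(x)$.*

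## 3 Algorithms for FSM and FSC

We now combine the conversions with continuous greedy. The proofs are in Appendix B.

### 3.1 Upper Quotas

**Corollary 5.** *Let $A$ be a totally unimodular $0/1$ matrix, let $b$ be a positive integer vector, and let $B=\min_cb_c$. For every nonnegative submodular $f$, any $x\in P(b)$ can be rounded in polynomial time to a $b$-feasible set of expected value at least*
$$\max\{1/6,\ 1-10B^{-1/3}\}\cdot F(x).$$
*Also, $P(b)$ has a $\max\{1/4,\ 1-15B^{-1/3}\}$-balanced contention resolution scheme.*

For monotone $f$, the resulting approximation ratio is at least $(1-1/e-\varepsilon)/6$. It approaches $1-1/e$ as $B$ grows, at a rate independent of the size of $A$. For non-monotone $f$, the $0.401$-approximation of Buchbinder and Feldman (2024) for the multilinear relaxation gives a constant ratio as well.

Repeating the rounding gives a bicriteria guarantee for every packing system.

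**Corollary 6.** *Let $f$ be monotone submodular and $\eta\in(0,1)$, and put $r=\lceil20\alpha\rho\ln(1/\eta)\rceil$. With $r$ calls to `lin` and polynomial additional time, one can find $X$ with $A\mathbf 1_X\le rb$ and $\mathbb Ef(X)\ge(1-\eta)f(O)$ for every $b$-feasible $O$.*

### 3.2 Upper and Lower Quotas

Let $A$ be the incidence matrix of $U,U_1,\dots,U_N$. Assume a polynomial-time $D$-coloring procedure for $\|Av\|_\infty$. For example:

- If $A$ is totally unimodular, then $D=1$. This covers two attributes, two hierarchies, or any family of intervals of one ordered attribute.
- If each element lies in at most $\Delta$ groups, then $D=2\Delta+1$ suffices (Beck and Fiala, 1981). In the real-RAM model, $D=O(\sqrt\Delta)$ suffices (Guo, Fang and Lu, 2026).

A fair solution larger than $OPT$ needs enough elements of each kind, and Chen et al. (2024) assume such a supply. We state our FSC result for multisets, where repeated elements count toward sizes but add no value. If each membership pattern that occurs is shared by at least $r|OPT|$ elements, with $r$ as below, then repeats can be replaced by unused elements of the same pattern to obtain a set.

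**Theorem 7.** *Let $\varepsilon,\eta\in(0,1)$. For feasible instances with arbitrary groups, there are polynomial-time algorithms with the following guarantees, each holding with high probability.*

1. *For FSM, the output has size exactly $k$, has value at least $(1-1/e-\varepsilon)f(OPT)$, and violates each quota additively by $O(D/\varepsilon^2)$.*
2. *For FSC, let $r=\lceil(1+\varepsilon)\ln(1/\eta)\rceil$. The output is a multiset $X$ with $|X|\le r|OPT|$, $f(X)\ge(1-\eta)\tau$, and*
$$p_c|X|-O(rD/\varepsilon^2)\le|X\cap U_c|\le q_c|X|+O(rD/\varepsilon^2)\quad\text{for all }c.$$

Some fairness error appears unavoidable even for two attributes. Take the edges of a bipartite graph with $\nu$ vertices per side, let the groups be the stars, and set $p_c=q_c=1/\nu$. An exactly fair multiset is a regular bipartite multigraph, and hence a union of perfect matchings. After guessing $\tau$, an exactly fair $(\beta,\gamma)$-bicriteria algorithm would give an $\Omega(\gamma/\beta)$-approximation for submodular perfect matching. Chekuri et al. (2026, Theorem 6) rule out a constant ratio for that problem, assuming the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{ZPTIME}(2^{n^\delta})$.

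## References

- T. R. Avila, L. Rohwedder, L. Wennmann. Non-additive discrepancy: coverage functions in a Beck–Fiala setting. arXiv:2602.09948, 2026.
- Y. Azar, I. Gamzu. Efficient submodular function maximization under linear packing constraints. ICALP, 2012.
- N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.
- N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 2012.
- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
- G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 2011.
- L. E. Celis, L. Huang, N. K. Vishnoi. Multiwinner voting with fairness constraints. IJCAI, 2018.
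- C. Chekuri, M. Mydlarz, F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Trans. Algorithms*, 2007.
- C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.
- C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Computing*, 2014.
- W. Chen, Y. Chen, V. G. Crawford. Bicriteria algorithms for submodular cover with partition and fairness constraints. arXiv:2601.11755, 2026.
- W. Chen, S. Xing, S. Zhou, V. G. Crawford. Fair submodular cover. arXiv:2407.04804, 2024.
- R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.
- M. El Halabi, J. Tarnawski, A. Norouzi-Fard, T.-D. Vuong. Fairness in submodular maximization over a matroid constraint. AISTATS, 2024.
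- A. Ene, S. Har-Peled, B. Raichel. Geometric packing under non-uniform constraints. arXiv:1107.2949, 2011.
- M. Feldman, A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
- S. Guo, E. X. Fang, J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
- A. J. Hoffman, J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, 1956.
- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combinatorics*, 1986.
- S. Mahabadi, S. Sarkar, J. Tarnawski. Improved algorithms for fair matroid submodular maximization. arXiv:2601.09860, 2026.
- C. McDiarmid. Clutter percolation and random graphs. *Mathematical Programming Study*, 1980.
- G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
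- R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.
- V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

## A Appendix for Section 2

### A.1 Proof of Theorem 1

We need three lemmas. The first finds prescribed colorings inside a uniformly random sign vector.

**Lemma 8.** *Let $V$ be a finite set, and fix an arbitrary $\chi^J\in\{\pm1\}^J$ for each $J\subseteq V$. There is a bijection $\sigma\mapsto J(\sigma)$ from $\{\pm1\}^V$ to $2^V$ such that $\sigma$ agrees with $\chi^{J(\sigma)}$ on $J(\sigma)$.*

*Proof.* Let $g_J(\sigma)=\prod_{i\in J}(1+\chi^J_i\sigma_i)$. This is nonzero exactly when $\sigma$ agrees with $\chi^J$ on $J$.

Expanding the product shows that $g_J$ equals $\pm\prod_{i\in J}\sigma_i$ plus monomials indexed by proper subsets of $J$. The multilinear monomials form a basis of the real functions on $\{\pm1\}^V$, so the $g_J$ also form a basis. Hence the square matrix $(g_J(\sigma))_{J,\sigma}$ is nonsingular. Any nonzero term in the permutation expansion of its determinant gives the bijection. ∎

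The second lemma supplies the colorings. For $\alpha,\kappa\ge1$, call $(A,b)$ *$(\alpha,\kappa)$-splittable* if for all $J\subseteq U$ and $w\ge0$ there is $S_J\subseteq J$ with
$$w(S_J)\ge\frac{w(J)}{2\alpha},\qquad A\mathbf 1_{S_J}\le A\mathbf 1_{J\setminus S_J}+\kappa b.\tag{1}$$

**Lemma 9.** *A packing system with linear gap $\alpha$ is $(\alpha,2)$-splittable.*

*Proof.* Let $t_c=\lfloor(A\mathbf 1_J)_c/(2b_c)\rfloor+1$ and $b'_c=t_cb_c$. Then $\frac12\mathbf 1_J\in P(b')$ and $b'\le\frac12A\mathbf 1_J+b$.

Apply Definition 1 to the point $\frac12\mathbf 1_J$, with the weights outside $J$ set to zero, and intersect the resulting set with $J$. This gives $S_J\subseteq J$ with $w(S_J)\ge w(J)/(2\alpha)$ and $2A\mathbf 1_{S_J}\le A\mathbf 1_J+2b$. Subtracting $A\mathbf 1_{S_J}$ from both sides gives (1). ∎

The third lemma is the main step. It allows the weights to depend on the sample.

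**Lemma 10.** *Let $(A,b)$ be $(\alpha,\kappa)$-splittable. Let $p\in[0,1]^n$ satisfy $Ap\le\lambda b$ with $\lambda\ge0$, and let $R,R'\sim p$ be independent. For each $i$, let $w_i:2^U\to\mathbb R_{\ge0}$ be a nonincreasing function whose value does not depend on whether its argument contains $i$. Then*
$$\mathbb E\max\Big\{\sum_iw_i(R)y_i:\ y\in P(b),\ y\le\mathbf 1_R\Big\}\ \ge\ \frac1{2\alpha(\kappa+\lambda)}\sum_ip_i\,\mathbb Ew_i(R\cup R').$$

*Proof.* Condition on $I=R\cap R'$ and $V=R\triangle R'$. This fixes the numbers $\bar w_i=w_i(R\cup R')$. For $i\in V$, put $\sigma_i=+1$ if $i\in R$ and $\sigma_i=-1$ if $i\in R'$. Under the conditioning, $\sigma$ is uniform on $\{\pm1\}^V$.

For each $J\subseteq V$, fix a set $S_J$ that satisfies (1) for the weights $\bar w$. Let $\chi^J$ be $+1$ on $S_J$ and $-1$ on $J\setminus S_J$. Take the bijection of Lemma 8, and define
$$J=J(\sigma),\qquad T=I\cup S_J.$$

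*The load of $T$.* Since $\sigma$ agrees with $\chi^J$ on $J$, we have $T\subseteq R$ and $I\cup(J\setminus S_J)\subseteq R'$. By (1) and $A\ge0$,
$$A\mathbf 1_T\le A\mathbf 1_I+A\mathbf 1_{J\setminus S_J}+\kappa b\le A\mathbf 1_{R'}+\kappa b.\tag{2}$$

*The weight of $T$.* Because the map is a bijection, $J$ is a uniformly random subset of $V$. Therefore
$$\mathbb E[\bar w(T)\mid I,V]\ge\bar w(I)+\frac{\bar w(V)}{4\alpha}\ge\frac1{2\alpha}\Big(\bar w(I)+\frac{\bar w(V)}2\Big)=\frac1{2\alpha}\mathbb E[\bar w(R)\mid I,V].$$
Now remove the conditioning. The event $i\in R$ is independent of $\bar w_i$, so
$$\mathbb E\,\bar w(T)\ge\frac1{2\alpha}\sum_ip_i\,\mathbb Ew_i(R\cup R').\tag{3}$$

*Averaging over $R'$.* Let $y=\mathbb E[\mathbf 1_T\mid R]/(\kappa+\lambda)$. Then $0\le y\le\mathbf 1_R$. Since $R'$ is independent of $R$, inequality (2) gives
$$Ay\le\frac{Ap+\kappa b}{\kappa+\lambda}\le b.$$
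Finally, $w_i(R)\ge\bar w_i$, and so
$$\mathbb E\sum_iw_i(R)y_i=\frac1{\kappa+\lambda}\mathbb E\sum_{i\in T}w_i(R)\ge\frac{\mathbb E\,\bar w(T)}{\kappa+\lambda}.$$
Together with (3), this proves the lemma. ∎

*Proof of Theorem 1.* We argue for any $(\alpha,\kappa)$-splittable system. By Lemma 9 we may then take $\kappa=2$.

Define $w_i(X)=\max\{0,f(i\mid X\cap[i-1])\}$. By submodularity these functions satisfy the hypotheses of Lemma 10. Apply that lemma with $p=x/2$ and $\lambda=1/2$.

The set $R\cup R'$ has independent coordinates with marginals at most $x$. Hence, for $X\sim x$,
$$\sum_ix_i\,\mathbb Ew_i(R\cup R')\ge\sum_ix_i\,\mathbb Ew_i(X)=\mathbb E\sum_{i\in X}w_i(X)\ge F(x)-f(\emptyset).$$
So the weight vector $w$ in Algorithm 1 satisfies
$$\mathbb E\,\mathrm{LP}(w)\ge\frac{F(x)-f(\emptyset)}{(4\kappa+2)\alpha}.$$

The output $S$ is feasible, lies in $R$, and contains only elements of positive weight. By submodularity,
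$$f(S)=f(\emptyset)+\sum_{i\in S}f(i\mid S\cap[i-1])\ge f(\emptyset)+w(S)\ge f(\emptyset)+\mathrm{LP}(w)/\rho.$$
Since $f(\emptyset)\ge0$, we obtain
$$\mathbb Ef(S)\ge\frac{F(x)}{(4\kappa+2)\alpha\rho}.\tag{4}$$

An exact linear maximizer has $\rho\le\alpha$, and every multiple $b'$ of $b$ has $\alpha(A,b')\le\alpha$. Applying (4) at each $b'$ gives $\alpha_{\rm sub}\le10\alpha^2$. The bound $\alpha\le\alpha_{\rm sub}$ holds because linear functions are submodular.

For contention resolution, fix $x\in P(b)$. Consider all randomized rules that choose a feasible subset $\pi(R)$ of $R\sim x$. The vectors $(\Pr[i\in\pi(R)])_i$ form a down-closed polytope in $\mathbb R^n_{\ge0}$.

For constant weights $w\ge0$, apply Lemma 10 with $p=x$ and $\lambda=1$, and round $y$ by Definition 1 with the weights outside $R$ set to zero. This shows that some rule has expected weight at least $\gamma\,w\cdot x$, where
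$$\gamma=\frac1{2(\kappa+1)\alpha^2}.\tag{5}$$
By the separating hyperplane theorem, the polytope contains $\gamma x$. ∎

**Remark 11.** Suppose $x$ also lies in the relaxation of a second down-closed constraint that has a monotone $\gamma'$-balanced scheme $\pi$. In Algorithm 1, set the weights outside $\pi(R)$ to zero. The output then satisfies both constraints.

Let $\pi_i(X)=\Pr[i\in\pi(X\cup\{i\})]$. Since $\mathrm{LP}(\cdot)$ is convex, it suffices to apply Lemma 10 to the nonincreasing functions $w_i\pi_i$. For $X\sim x$ and $x_i>0$, Harris's inequality gives $\mathbb E[w_i(X)\pi_i(X)]\ge\gamma'\,\mathbb Ew_i(X)$. So (4) holds with an extra factor $\gamma'$.

### A.2 Proof of Theorem 2

The construction combines two restrictions, each of which costs the submodular objective a factor of about $s$. They are linked so that a linear objective pays for only one of them.

**The ground set.** Let $m$ be a large multiple of $s$, and let $h=2m/s$. The ground set consists of $m$ *blocks*. Each block consists of $s$ *cells* indexed by $\mathbb Z_s$, and each cell has $s$ elements. Let $f(S)$ be the number of cells that $S$ meets.

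A *transversal* is a subset of one block that contains exactly one element from each of its cells. There are $M=ms^s$ transversals. For each transversal $Z$, choose a word $v^Z\in\mathbb Z_s^m$. For $a\in\mathbb Z_s$, let $I_{Z,a}$ be the union over all $j$ of cell $v^Z_j+a$ of block $j$. For fixed $Z$, the $s$ sets $I_{Z,a}$ partition the ground set.

We choose the words so that
$$I_{Z,a}\text{ and }I_{Z',a'}\text{ share at most }h\text{ cells whenever }Z\ne Z'.\tag{6}$$
For independent uniform words, the number of shared cells is binomial with mean $m/s$. By the Chernoff bound, (6) fails with probability at most $M^2s^2e^{-m/(3s)}$. This is less than $1$ for large $m$.

**The constraints.** Call $T$ *scattered* if it consists of $2h+1$ elements from distinct blocks. By (6), a scattered set lies in at most one $I_{Z,a}$. The rows are:

- (a) $|S\cap Z|\le1$ for every transversal $Z$.
- (b) $|S\cap T|\le2h$ for every scattered $T$ contained in no $I_{Z,a}$.
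- (c) $|S\cap T|+h|S\cap Z|\le2h$ for every $Z$, every $a$ and every scattered $T\subseteq I_{Z,a}$.

**The submodular gap.** The point $x=\frac1s\mathbf 1$ is feasible, since $x(Z)=1$ and $x(T)=(2h+1)/s\le h$. It has $F(x)\ge(1-1/e)ms$.

A feasible set meets at most one cell per block by (a), and at most $2h$ blocks by (b) and (c). Its value is therefore at most $4m/s$. The ratio is at least $(1-1/e)s^2/4\ge s^2/7$.

**The linear gap.** Let $b'$ be a multiple of $b$, and let $y\in P(b')$. It suffices to find a random $b'$-feasible set $S$ with $\Pr[i\in S]\ge y_i/s$ for all $i$.

*Case 1: $y(Z)>2$ for some transversal $Z$.* Every row (c) belonging to this $Z$ has load more than $2h$ under $y$, so its capacity in $b'$ is at least $4h$. Take $S=I_{Z,a}$ with $a$ uniform. Each element is chosen with probability $1/s$. The set is feasible for the following reasons.

- It meets every transversal exactly once, so rows (a) hold.
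- It contains no set $T$ from (b), so rows (b) hold.
- A row (c) belonging to $Z$ has load at most $3h+1\le4h$.
- A row (c) belonging to $Z'\ne Z$ has $|S\cap T|\le h$ by (6), so its load is at most $2h$.

*Case 2: $y(Z)\le2$ for all transversals.* Let $\mu_{j,a}$ be the largest coordinate of $y$ in cell $a$ of block $j$. Then $\sum_a\mu_{j,a}\le2$ for each $j$. Choose $h$ blocks uniformly at random. In each chosen block $j$, select at most one whole cell, taking cell $a$ with probability $\mu_{j,a}/2$.

The union $S$ of the selected cells has $|S\cap Z|\le1$ for all transversals and $|S\cap T|\le h$ for all scattered sets, so it is $b$-feasible. Also, $\Pr[i\in S]\ge(h/m)\,y_i/2=y_i/s$. ∎

**Remark 12.** Take a single block with only the rows (a). At capacity $t\mathbf 1$, a feasible $y$ has $\sum_a\mu_a\le t$. It is therefore dominated by a convex combination of unions of at most $t$ cells, and the integrality gap is $1$ for every integer $t$. At $t=1$, however, $F(\frac1s\mathbf 1)\ge(1-1/e)s$, while every feasible set has value at most $1$.

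### A.3 Proof of Theorem 3

We first prove three lemmas about $\chi=$ `mix`$(J,K)$, where $K$ is a power of two. By construction $\|\chi\|\le KD$, and $\chi$ has the same law as $-\chi$.

**Lemma 13.** *Let $g:2^J\to\mathbb R_{\ge0}$ be submodular, with multilinear extension $G$. Then*
$$\mathbb E\,g(\{i:\chi_i=1\})\ge(1-K^{-1/2})\,G(\tfrac12\mathbf 1).$$

*Proof.* Condition on the parts and on the outputs of `color`. Part $J_k$ contributes one of its two color classes $Y_k$ and $J_k\setminus Y_k$, uniformly and independently of the other parts. For any $X$ disjoint from $J_k$, submodularity gives
$$g(X\cup Y_k)+g(X\cup(J_k\setminus Y_k))\ge g(X\cup J_k)+g(X).$$
So the expectation does not increase if, one part at a time, we let $J_k$ contribute either all or none of its elements.

After these replacements, the law of the set no longer depends on `color`. Remove the conditioning, and condition instead on the set of indices $k$ whose parts are included. If these form a fraction $\theta$ of $[K]$, each element is included independently with probability $\theta$. The expectation in the lemma is thus at least $\mathbb EG(\theta\mathbf 1)$, where $K\theta$ is binomial with parameters $K$ and $1/2$.

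The function $\theta\mapsto G(\theta\mathbf 1)$ is concave and nonnegative on $[0,1]$. Hence $G(\theta\mathbf 1)\ge(1-|2\theta-1|)G(\frac12\mathbf 1)$. Finally, $\mathbb E|2\theta-1|\le K^{-1/2}$. ∎

**Lemma 14.** *For every $T\subseteq J$, the Shannon entropy in bits of the restriction $\chi_T$ satisfies $H(\chi_T)\ge(1-1/K)|T|$.*

*Proof.* We use induction on $K$, for all $J$ and $T$ simultaneously. The case $K=1$ is trivial.

A sample of `mix`$(J,2K)$ can be generated as follows. Draw a uniform $\omega\in\{\pm1\}^J$, which splits $J$ into $J^+$ and $J^-$. Given $\omega$, independently draw $\chi^+=$ `mix`$(J^+,K)$ and $\chi^-=$ `mix`$(J^-,K)$. Put $\chi=\chi^++\chi^-$.

By symmetry, $\chi'=\chi^+-\chi^-$ has the same law as $\chi$. Moreover $\chi_i\chi'_i=\omega_i$, so the pairs $(\chi_T,\chi'_T)$ and $(\omega_T,\chi_T)$ determine each other. Therefore
$$2H(\chi_T)\ge H(\chi_T,\chi'_T)=|T|+H(\chi_T\mid\omega_T)\ge|T|+H(\chi_T\mid\omega)\ge(2-1/K)|T|.$$
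The last step applies the induction hypothesis to $T\cap J^+$ and $T\cap J^-$. Dividing by $2$ gives the claim for $2K$. ∎

**Lemma 15.** *The vector $\chi$ can be coupled with a uniform $\sigma\in\{\pm1\}^J$ so that $\Pr[\chi_i\ne\sigma_i]\le K^{-1/2}$ for every $i\in J$.*

*Proof.* The vectors $(\Pr[\chi_i\ne\sigma_i])_i$, over all couplings, form a polytope. By the minimax theorem, it suffices to find for each $w\ge0$ a coupling with $\sum_iw_i\Pr[\chi_i\ne\sigma_i]\le K^{-1/2}w(J)$.

Number $J$ so that $w_1\ge w_2\ge\cdots$, and generate the coordinates in this order. Let $\theta_i=\Pr[\chi_i=1\mid\chi_1,\dots,\chi_{i-1}]$. Given the past, draw $(\chi_i,\sigma_i)$ from an optimal coupling of this conditional law with a uniform sign. Both vectors then have the right laws, and
$$e_i:=\Pr[\chi_i\ne\sigma_i]=\mathbb E|\theta_i-\tfrac12|.$$

Jensen's and Pinsker's inequalities give $e_i^2\le1-H(\chi_i\mid\chi_1,\dots,\chi_{i-1})$. By the chain rule and Lemma 14, $\sum_{i\le\ell}e_i^2\le\ell/K$ for every $\ell$. By Cauchy–Schwarz, $\sum_{i\le\ell}e_i\le\ell K^{-1/2}$. The vector $w$ is a nonnegative combination of indicators of prefixes, so $\sum_iw_ie_i\le K^{-1/2}w(J)$. ∎

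*Proof of Theorem 3.* Before step $j$, the coordinates of $z$ are multiples of $2^{-j}$ in $[0,1]$. After it they are multiples of $2^{1-j}$ in $[0,1]$. So the final vector is $\mathbf 1_S$. Since $\sum_{j\ge1}2^{-j/3}<3.85$,
$$\sum_jK_j^{-1/2}\le\varepsilon,\qquad\sum_j2^{-j}K_j\le124/\varepsilon^2.\tag{7}$$

*Part 1.* Every update has conditional mean zero, so $\mathbb Ez=x$ throughout. Coloring a singleton shows that every standard basis vector has seminorm at most $D$. The initial rounding therefore has error at most $n2^{-L}D\le D$. Step $j$ adds error at most $2^{-j}K_jD$. By (7), the total is at most $125D/\varepsilon^2$.

*Part 2.* The initial rounding preserves $\mathbb EF$ by multilinearity. At step $j$, condition on $z$, and for $T\subseteq J$ define
$$g(T)=F(z-2^{-j}\mathbf 1_J+2^{1-j}\mathbf 1_T).$$
This function is nonnegative. It is submodular because the mixed partial derivatives of $F$ are nonpositive. By multilinearity, $G(\frac12\mathbf 1)=F(z)$. Lemma 13 shows that the step retains at least a $1-K_j^{-1/2}$ fraction of $F(z)$ in expectation. By (7), the product of these factors is at least $1-\varepsilon$.

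*Part 3.* For a multiple $u$ of $2^{-j}$ and a sign $\varsigma$, let $\phi_j(u,\varsigma)=u+\varsigma2^{-j}$ if $2^ju$ is odd, and $\phi_j(u,\varsigma)=u$ otherwise. This map is nondecreasing in $u$, and its average over $\varsigma$ is $u$. Hence
$$\mathbb E_\varsigma|\phi_j(u,\varsigma)-\phi_j(u',\varsigma)|=|u-u'|.\tag{8}$$

Start a second process $\tilde z$ at the vector produced by the initial rounding. At step $j$, given the past, couple $\chi$ with $\sigma$ by Lemma 15, and extend $\sigma$ to $U$ with fresh uniform signs. Set $\tilde z_i\leftarrow\phi_j(\tilde z_i,\sigma_i)$. The vector $\sigma$ is uniform given the past, so the coordinates of $\tilde z$ evolve independently and without bias. The final $\tilde z$ is the indicator of a set $R\sim x$.

The new value of $z_i$ equals $\phi_j(z_i,\sigma_i)$ unless $i\in J$ and $\chi_i\ne\sigma_i$. In that case the two differ by $2^{1-j}$. By (8), step $j$ increases $\mathbb E|z_i-\tilde z_i|$ by at most $2^{1-j}K_j^{-1/2}\Pr[i\in J]$.

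If $i\in J$, then both $z_i$ and $1-z_i$ are at least $2^{-j}$. Markov's inequality gives $2^{-j}\Pr[i\in J]\le\min\{x_i,1-x_i\}$. Summing over $j$ and using (7) completes the proof. ∎

### A.4 Proof of Theorem 4

Take a complete $d$-ary tree of depth $h$, with $d=256C^2$ and $h=32C^2$. The elements are the non-root vertices, and the rows of $A$ are the paths that start at the root. Coloring each vertex of $J$ by the parity of its number of ancestors in $J$ shows that the hereditary discrepancy is $1$.

For an internal vertex $v$, let $\theta_v(S)$ be the fraction of its children that lie in $S$. Define the monotone submodular function
$$f(S)=\sum_{v\text{ internal}}d^{-\mathrm{depth}(v)}\min\{2\theta_v(S),1\}.$$
For $R\sim\frac12\mathbf 1$, we have $\mathbb E\min\{2\theta_v(R),1\}=1-\frac12\mathbb E|2\theta_v(R)-1|\ge1-\frac1{2\sqrt d}$. Thus $F(x)\ge h(1-\frac1{32C})$.

Fix $S$ with error at most $C$, and follow a uniformly random root-to-leaf path $v_0,\dots,v_h$. Let $Y_0=2C$. Let $Y_t=Y_{t-1}+1$ if $v_t\in S$, and $Y_t=Y_{t-1}-1$ otherwise. The error bound gives $0\le Y_t\le4C$.

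Put $\mu_t=2\theta_{v_t}(S)-1$ and $\mu_t^-=\max\{0,-\mu_t\}$. Then $\sum_{t<h}\mathbb E\mu_t^-=h-f(S)$, and
$$\mathbb E[Y_{t+1}^2-Y_t^2\mid v_t]=1+2Y_t\mu_t\ge1-8C\mu_t^-.$$
Summing over $t$ gives $16C^2\ge h-8C(h-f(S))$. Since $h=32C^2$,
$$f(S)\le h\Big(1-\frac1{16C}\Big)\le h\Big(1-\frac1{32C}\Big)^2\le\Big(1-\frac1{32C}\Big)F(x).\qquad∎$$

## B Appendix for Section 3

### B.1 Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Total unimodularity gives $\alpha=1$, and linear programming gives $\rho=1$. For any $J$, consider the polytope
$$\{0\le z\le\mathbf 1_J:\ \lfloor\tfrac12A\mathbf 1_J\rfloor\le Az\le\lceil\tfrac12A\mathbf 1_J\rceil\}.$$
It contains $\frac12\mathbf 1_J$, so it has an integral vertex $z$. Then $\chi=2z-\mathbf 1_J$ is a coloring with $\|A\chi\|_\infty\le1$. Taking the heavier color class shows that $(A,b)$ is $(1,1)$-splittable. Equations (4) and (5) now give the constants $1/6$ and $1/4$.

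For large capacities, use the seminorm $\|v\|=\max_c|(Av)_c|/b_c$, for which $D=1/B$ is achievable. Let $\varepsilon=5B^{-1/3}$. We may assume $\varepsilon<1$, as otherwise the remaining claims are vacuous.

Apply Theorem 3 to $(1-\varepsilon)x$. The error is at most $125D/\varepsilon^2=\varepsilon$, so $S$ is feasible. By concavity along rays, $\mathbb Ef(S)\ge(1-\varepsilon)^2F(x)\ge(1-2\varepsilon)F(x)$.

For contention resolution, couple $S$ with $R'\sim(1-\varepsilon)x$ as in Theorem 3, and couple $R'$ with $R\sim x$ so that $R'\subseteq R$. Given $R$, return a sample from the conditional law of $S\cap R'$. Element $i$ is returned with probability at least $(1-2\varepsilon)(1-\varepsilon)x_i\ge(1-3\varepsilon)x_i$. ∎

*Proof of Corollary 6.* Start with $X=\emptyset$. In each of $r$ rounds, run continuous greedy over $P(b)$ and then Algorithm 1 on the function $T\mapsto f(X\cup T)-f(X)$, and add the output to $X$.

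Continuous greedy has ratio at least $1/2$. By Theorem 1, the expected gain in a round is at least $(f(O)-f(X))/(20\alpha\rho)$. After $r$ rounds, the expectation of $f(O)-f(X)$ is at most $\eta f(O)$. The set $X$ is a union of $r$ feasible sets. ∎

### B.2 Proof of Theorem 7

Both parts use the following lemma. Let $Q=\{x\in[0,1]^n:x(U)=k,\ l_c\le x(U_c)\le u_c\text{ for all }c\}$.

**Lemma 16.** *Let $Q\ne\emptyset$ and $0<\delta\le1/8$, and let $g$ be monotone submodular with values in $[0,\Gamma]$. In polynomial time one can find a $k$-set $S$ that violates each quota by at most $250D/\delta^2$. If some $O$ with $\mathbf 1_O\in Q$ has $g(O)=\Gamma$, then $g(S)\ge(1-1/e-5\delta)\Gamma$ with high probability.*

*Proof.* Since $U$ is a row of $A$, we have $D\ge1$. If $k\le1/\delta^2$, use the greedy algorithm. Its output violates each quota by at most $k$, because $Q\ne\emptyset$ implies $l_c\le k$ and $u_c\ge0$.

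Otherwise, compute $x\in Q$ by continuous greedy and round it to $S'$ by Algorithm 2, both with accuracy $\delta$. Every group count, and also $|S'|$, is within $125D/\delta^2$ of its value under $x$. If $|S'|<k$, add arbitrary elements until the size is $k$. If $|S'|>k$, keep a uniformly random $k$-subset. The resulting set $S$ satisfies the claimed error bound.

A uniform $k$-subset of $S'$ has expected value at least $kg(S')/|S'|$. Since $g\le\Gamma$,
$$\mathbb Eg(S)\ge\mathbb Eg(S')-\frac\Gamma k\,\mathbb E(|S'|-k)_+.$$
Theorem 3 gives $\mathbb Eg(S')\ge(1-1/e-2\delta)\Gamma$.

To bound the second term, apply Theorem 3 to the submodular function $\min\{|\cdot|,k\}$. For $R\sim x$, the size $|R|$ has mean $k$ and variance at most $k$. Using $\mathbb E|S'|=k$, we get
$$\mathbb E(|S'|-k)_+=k-\mathbb E\min\{|S'|,k\}\le k-(1-\delta)(k-\sqrt k)\le2\delta k.$$

Thus $\mathbb Eg(S)\ge(1-1/e-4\delta)\Gamma$. By Markov's inequality applied to $\Gamma-g(S)$, one run reaches $(1-1/e-5\delta)\Gamma$ with probability at least $\delta$. The best of $\lceil\delta^{-1}\ln(1/\zeta)\rceil$ independent runs fails with probability at most $\zeta$. ∎

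*Proof of Theorem 7.* Set $\delta=\varepsilon/30$.

*FSM.* We may assume $k\ge1$. If $i$ is the best singleton in $OPT$, then $f(\{i\})\le f(OPT)\le nf(\{i\})$. Try every value $\Gamma=(1+\delta)^jf(\{i\})$ with $i\in U$ and $0\le j\le\log_{1+\delta}n$. One of them lies in $[f(OPT)/(1+\delta),f(OPT)]$. Apply Lemma 16 to $g=\min\{f,\Gamma\}$ for each guess, and return the best set. Its value is at least $(1-1/e-6\delta)f(OPT)$.

*FSC.* If $f(\emptyset)\ge\tau$, return $\emptyset$. Otherwise we guess the optimal size, as Chen et al. (2024) do. For $k=1,\dots,n$, set $l_c=p_ck$ and $u_c=q_ck$, and skip $k$ if $Q$ is empty.

Let $f_\tau=\min\{f,\tau\}$. Starting from $X=\emptyset$, repeat the following $r$ times. Apply Lemma 16 with
$$g(T)=f_\tau(X\cup T)-f_\tau(X),\qquad\Gamma=\tau-f_\tau(X),$$
and add the output to the multiset $X$. Return $X$ for the first $k$ whose $r$ rounds end with $f(X)\ge(1-\eta)\tau$.

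For every $k$ we have $|X|=rk$. Summing the quota bounds over the rounds gives the stated fairness guarantee.

For $k=|OPT|$, we have $\mathbf 1_{OPT}\in Q$ and $g(OPT)=\Gamma$ in every round. With high probability, each round therefore multiplies $\Gamma$ by at most
$$\frac1e+5\delta\le\frac{1+\varepsilon/2}e\le e^{-1/(1+\varepsilon)}.$$
After $r$ rounds, $\Gamma\le\eta\tau$. So the algorithm stops at some $k\le|OPT|$. ∎

## C Limitations

Theorems 1 and 2 match up to an absolute constant. Theorems 3 and 4 do not: they leave the best dependence on the accuracy between $1/\varepsilon$ and $1/\varepsilon^2$.

The rounding algorithms are efficient given their linear subroutines. The contention resolution schemes are obtained by duality, and we do not claim that they are monotone or efficiently computable.

The FSC guarantee for overlapping groups has an additive fairness error, and it needs either repeated elements or a sufficient supply of each membership pattern. We have not optimized the constants or evaluated the algorithms experimentally.
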